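# A DIRECT PROOF OF VALIDITY FOR MODEL-AGNOSTIC INVARIANT CAUSAL PREDICTION TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The model-agnostic invariant causal prediction (MAICP) test compares two density-adjusted predictors on held-out data. Its main theorem gives a standard normal null limit, control of false inclusion, and exact recovery under a separation condition. The existing proof shows that each fitted score is asymptotically equivalent to an oracle score, and then applies the central limit theorem to the oracle. We replace these two stages by one computation. Sample separation gives an exact product formula for the characteristic function of the centered contrast, and an elementary Taylor bound gives its limit. Neither an asymptotic linearity theorem nor any central limit theorem is invoked. The proof covers the full theorem under its original hypotheses, together with its extensions to general predictiveness measures and to three or more environments.

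## 1 INTRODUCTION

Many tests built on machine learning fit predictors on one sample and score them on another (Dai et al., 2022; Williamson et al., 2023). Anonymous (2027) uses this design in the MAICP test, which asks whether the law of a response given a feature subset changes across environments. The evaluation scores all depend on the same random fits, so the classical central limit theorem does not apply to them as they stand. The usual remedy is to construct a second sum from an oracle predictor, prove that the two sums are close, and take the limit of the second. This suggests a question: *can the null distribution be computed without the second sum?*

It can. Given the fitting data, the centered contrast $U_n$ is a sum of independent terms of only two types. If $c_1,c_2$ are the conditional characteristic functions of the two centered scores, then

$$\mathbb E\,e^{itU_n}=\mathbb E\left[c_1(t/\sqrt n)^{n/2}\,c_2(-t/\sqrt n)^{n/2}\right].\tag{1}$$

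The integrand has modulus at most one, so it is enough to find its limit in probability. Taylor's formula does this.

### 1.1 Our Contributions

We reprove Theorem 3.2 of Anonymous (2027). The test, its conditions, and its guarantees are due to that paper, none of whose results is used in our proof.

**One computation for the null limit.** We evaluate (1) by the textbook characteristic-function calculation and one additional pointwise inequality. This removes the oracle expansion (Theorem F.2 there), the conditional Chebyshev bound on its remainder, and the appeal to the central limit theorem.

**No added assumptions.** Two moments suffice, and the working class may be misspecified. Appendix A.1 contains the entire proof.

**The same proof for the extensions.** General predictiveness measures need no separate treatment. Additional environments only add factors to (1).

### 1.2 Related Work

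**Invariant causal prediction.** Peters et al. (2016) introduced the intersection of nonrejected subsets and the argument for its coverage. Anonymous (2027) combines this with a density-adjusted score contrast. We keep that paper's change of measure, bias bound, and recovery argument, and prove each again in a few lines.

**Oracle expansions.** The closest earlier proof is Appendix F of Anonymous (2027). It follows Williamson et al. (2023), who establish asymptotic linearity of estimated predictiveness and use disjoint evaluation samples to avoid a degenerate null. Chernozhukov et al. (2018) and Bayle et al. (2020) also reach normal limits through asymptotic linearity.

**Conditional limit theorems.** Conditioning on the fit instead of replacing it is an established idea. Dai et al. (2022) combine it with a Lyapunov condition, while Kim & Ramdas (2020) and Chen & Lei (2026) use Berry–Esseen bounds. Bulinski (2017) and Niu et al. (2022) give conditional central limit theorems for triangular arrays. The present problem is special enough that none of these results is needed.

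**Characteristic functions.** Our calculation adapts Lévy's classical proof of the central limit theorem; see van der Vaart (1998, Chapter 2). Treating a conditionally i.i.d. sum as a mixture of i.i.d. sums is also classical (Blum et al., 1958). We claim no new technique, only that these elementary devices already yield the whole MAICP theorem.

## 2 PRELIMINARIES

Each environment $\mathsf e$ in a finite set $\mathscr E$ supplies observations of features $\boldsymbol X\in\mathbb R^d$ and a response $Y$.

**Assumption 2.1.** Observations are i.i.d. within environments and independent across them. For a designated set $\mathcal S^*\subseteq\{1,\dots,d\}$, the conditional laws of $Y$ given $\boldsymbol X_{\mathcal S^*}$ agree across environments wherever the covariate supports overlap.

Let $H_0(\mathcal S)$ be the hypothesis that this agreement holds for a candidate set $\mathcal S$. The estimator $\widehat{\mathcal S}^*$ is the intersection of all candidates that are not rejected, and is empty if all are rejected.

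For a fixed candidate, put $Z=(\boldsymbol X_{\mathcal S},Y)$, and let $P^{\mathsf e}$ be its law in environment $\mathsf e$. Write $Qh=\int h\,dQ$. A *predictiveness measure* assigns a value $\mathbb V_Q(f)$ to a law $Q$ of $Z$ and a predictor $f$ in a working class $\mathcal F_{\mathcal S}$. Its influence function $\phi_{f,Q}$ is centered: $Q\phi_{f,Q}=0$. The main case is a *mean score*,

$$\mathbb V_Q(f)=\mathbb E_Q\,v(f(\boldsymbol X_{\mathcal S}),Y),\qquad \phi_{f,Q}(Z)=v(f(\boldsymbol X_{\mathcal S}),Y)-\mathbb V_Q(f).$$

Besides elementary integration theory, we use two facts about random vectors (van der Vaart, 1998, Chapter 2).

- *Lévy's continuity theorem.* If $\mathbb E e^{it^\top U_n}\to\mathbb E e^{it^\top U}$ for every $t$, then $U_n\xrightarrow{d}U$.
- *Slutsky's lemma with continuous mapping.* If $U_n\xrightarrow{d}U$ and $A_n\xrightarrow{p}a$ for a constant $a$, then $g(U_n,A_n)\xrightarrow{d}g(U,a)$ for every measurable $g$ that is continuous at all points $(u,a)$.

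## 3 THE MAICP TEST AND ITS GUARANTEES

### 3.1 Population-Level Contrast

Fix sources $\mathsf e_1,\mathsf e_2$ and a reference $\mathsf e_0$ in $\mathscr E$ before seeing the data. When $|\mathscr E|=2$, the reference is one of the sources. Write $P=P^{\mathsf e_0}$, and let $p^{\mathsf e}$ be the density of $\boldsymbol X_{\mathcal S}$ with respect to a common dominating measure.

The construction requires *overlap*: for $k=1,2$, we have $p^{\mathsf e_k}>0$ wherever $p^{\mathsf e_0}>0$. Put $\omega_k=p^{\mathsf e_0}/p^{\mathsf e_k}$ on $\{p^{\mathsf e_0}>0\}$ and $\omega_k=0$ elsewhere. With $\omega_kP^{\mathsf e_k}$ denoting the reweighted law, define

$$f_*=\arg\max_{f\in\mathcal F_{\mathcal S}}\mathbb V_P(f),\qquad f_k=\arg\max_{f\in\mathcal F_{\mathcal S}}\mathbb V_{\omega_kP^{\mathsf e_k}}(f),\qquad \psi(\mathcal S)=\frac{\mathbb V_P(f_1)-\mathbb V_P(f_2)}2.$$

As in Anonymous (2027, Appendix D), predictors that agree on the reference support are identified, and ties are broken by a common deterministic rule.

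### 3.2 Sample-Level Test: Two Sources

Estimates $\widehat f_1,\widehat f_2$ of $f_1,f_2$ are computed from the *fitting data*, which include everything used for weight estimation, tuning, and randomization. An independent evaluation sample of $n$ i.i.d. draws from $P$ is divided in advance into halves $\mathcal D_1,\mathcal D_2$. Their empirical laws are $\widehat P_1,\widehat P_2$, and we label them so that $\widehat f_k$ is scored on $\mathcal D_k$. Set

$$\widehat V_k=\mathbb V_{\widehat P_k}(\widehat f_k),\qquad \widehat\eta_k=\widehat P_k\,\phi^2_{\widehat f_k,\widehat P_k}.$$

For a mean score these are the sample mean and variance of the evaluation scores. The statistic is

$$\widehat\psi=\frac{\widehat V_1-\widehat V_2}{2},\qquad \widehat\sigma^2=\frac{\widehat\eta_1+\widehat\eta_2}{2},\qquad T(\mathcal S)=\frac{\sqrt n\,\widehat\psi}{\widehat\sigma}.\tag{2}$$

The test rejects when $|T(\mathcal S)|\ge z_{1-\alpha/2}$, the standard normal quantile. We set $T(\mathcal S)=0$ when $\widehat\sigma=0$, so this case is never a rejection.

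Abbreviate $\phi=\phi_{f_*,P}$, $\phi_k=\phi_{\widehat f_k,P}$, and $\eta=P\phi^2$. Let $\|\cdot\|$ be the chosen norm on the working class. The following are the conditions of Anonymous (2027), for $k=1,2$.

**(C1)** *Local quadratic loss.* For some $C,\delta>0$, we have $|\mathbb V_P(f)-\mathbb V_P(f_*)|\le C\|f-f_*\|^2$ whenever $\|f-f_*\|<\delta$.

**(C2)** *Held-out first-order expansion.* $\widehat V_k=\mathbb V_P(\widehat f_k)+\widehat P_k\phi_k+o_p(n^{-1/2})$.

**(C3)** *Learner rate.* $\|\widehat f_k-f_k\|=o_p(n^{-1/4})$.

**(C4)** *Score and variance stability.* $d_k:=\|\phi_k-\phi\|_{L_2(P)}\xrightarrow{p}0$ and $\widehat\eta_k\xrightarrow{p}\eta\in(0,\infty)$.

**(C5)** *Separation.* The candidates form a fixed finite family that includes $\mathcal S^*$. For each candidate $\mathcal S\not\supseteq\mathcal S^*$, we have $\widehat\psi\xrightarrow{p}\psi(\mathcal S)\ne0$ and $\widehat\sigma\xrightarrow{p}\sigma(\mathcal S)\in(0,\infty)$.

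**Remark 3.1 (Discussion of conditions).** For a mean score, (C2) is an identity with no remainder. The original (C2) also asks for an expansion at $f_*$, which we do not need. The original (C4) notes that $L_2$ convergence of the score suffices in the case of a mean score; Appendix A.3 proves this. Over a finite family, $\psi(\mathcal S)\neq0$ is equivalent to the original requirement $|\psi(\mathcal S)|\ge c>0$.

**Theorem 3.2** (Anonymous, 2027). *Consider the construction above under Assumption 2.1.*

*(a) If $H_0(\mathcal S)$ and C1–C4 hold for a fixed candidate $\mathcal S$, then $T(\mathcal S)\xrightarrow{d}\mathcal N(0,1)$. For fixed $\alpha\in(0,1)$, the rejection probability tends to $\alpha$.*

*(b) If $\mathcal S^*$ is a candidate satisfying C1–C4, then $\limsup_n\mathbb P(\widehat{\mathcal S}^*\not\subseteq\mathcal S^*)\le\alpha$.*

*(c) If in addition C5 holds, and the levels satisfy $\alpha_n\to0$ and $z_{1-\alpha_n/2}=o(\sqrt n)$, then $\mathbb P(\widehat{\mathcal S}^*=\mathcal S^*)\to1$. The levels $\alpha_n=1/\log n$ qualify.*

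For a mean score and two environments, this is the original Theorem 3.2. As stated, it also contains the two-source assertions of the original Theorem E.1, whose kernel and normalized measures are functionals of the law of $Z$.

### 3.3 Extension to $|\mathscr E|\ge3$

Order the $K=|\mathscr E|$ environments in advance. Let $T_j(\mathcal S)$ be the statistic (2) with reference $\mathsf e_j$ and sources $\mathsf e_{j+1},\mathsf e_{j+2}$, with indices taken modulo $K$. Each reference supplies $n$ evaluation observations, none of which enters any fit. The cyclic test rejects when

$$Q_{\mathcal S}=\sum_{j=1}^KT_j(\mathcal S)^2>\chi^2_{K,1-\alpha}$$

and all variance estimates are positive.

**(C6)** *Cyclic separation.* The candidates form a fixed finite family that includes $\mathcal S^*$. For each candidate $\mathcal S\not\supseteq\mathcal S^*$, the component contrasts and standardizers converge in probability to $\psi_j(\mathcal S)$ and $\sigma_j(\mathcal S)\in(0,\infty)$, and some $\psi_j(\mathcal S)$ is nonzero.

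**Proposition 3.3** (Anonymous, 2027). *Suppose Assumption 2.1 and $H_0(\mathcal S)$ hold, and every comparison satisfies overlap and C1–C4. Then $Q_{\mathcal S}\xrightarrow{d}\chi^2_K$. If $\mathcal S^*$ is a candidate satisfying these hypotheses, the conclusion of Theorem 3.2(b) holds for the cyclic test. If also C6 holds, $\alpha_n\to0$, and $\chi^2_{K,1-\alpha_n}=o(n)$, then $\mathbb P(\widehat{\mathcal S}^*=\mathcal S^*)\to1$. Again $\alpha_n=1/\log n$ qualifies.*

## 4 COMPARISON WITH EXISTING PROOFS

**What each route requires.** Table 1 lists the routes to the null limit that we know. Each earlier route first proves an intermediate statement and then invokes a normal approximation theorem. Ours invokes Lévy's continuity theorem, which says nothing about sums or normality and is already a step in the textbook proof of the central limit theorem.

Table 1: Routes from the centered contrast to its normal limit.

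| Route | Intermediate work | Theorem invoked | Is (C4) enough? |
|---|---|---|---|
| Oracle expansion | Asymptotic linearity, by a conditional variance bound and Chebyshev's inequality | Central limit theorem | Yes |
| Conditional, higher moments | Control of a moment of order above two | Lyapunov's theorem or the third-moment Berry–Esseen bound | No |
| Conditional Lindeberg | Control of truncated second moments | Conditional central limit theorem for arrays | Yes |
| Appendix A.1 | The Taylor bound (4) | Continuity theorem | Yes |

**The oracle expansion is not implicit in the proof.** In Step 3 of Appendix A.1, $\phi$ enters only through its law and the distance $d_k$. It may therefore be replaced by any function with the same law, even one that depends on the fit. Consequently, the calculation applies in some cases where no expansion around a fixed oracle exists.

For example, take identical environments and unit weights, with $Y$ a fair sign independent of $\boldsymbol X$. Use the two constant predictors $\pm1$ and the score $v(f,y)=fy$. Let $\widehat f_k$ be the majority sign in a fitting sample of odd size. Then $c_k(s)=\cos s$, and (1) equals $\cos^n(t/\sqrt n)\to e^{-t^2/2}$.

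Here $\sqrt{n/2}\,\widehat V_1=\widehat f_1G_n$, where $G_n=\sqrt{n/2}\,\widehat P_1Y$ is asymptotically standard normal. Suppose this equaled $L_n+o_p(1)$ for a function $L_n$ of the evaluation data alone. Since $\widehat f_1$ is an independent fair sign, both $G_n-L_n$ and $-G_n-L_n$ would be $o_p(1)$. This forces $G_n=o_p(1)$, a contradiction. The example violates (C3) and (C4), so it does not conflict with the original expansion.

## 5 DISCUSSION AND LIMITATIONS

The null validity of MAICP rests on three facts. Invariance makes the population objectives equal, sample separation factors the conditional characteristic function, and $L_2$ stability determines the quadratic term of each factor.

The simplification has limits. First, the original proof is already short. Our saving is in intermediate results and imported theorems, and a reader who counts the central limit theorem as free will find the two arguments similar in length. Second, the bias and selection steps are unchanged in substance, and (C3) must still be checked for each learner. Finally, (1) requires that no evaluation observation enter a fit. It does not cover cross-fitting, where the samples exchange roles and further arguments are needed (Bayle et al., 2020; Fava, 2026).

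## APPENDIX

Appendix A.1 is the complete proof of the main theorem. Appendices A.2 and A.3 treat the cyclic test and two side remarks of Anonymous (2027).

## A TECHNICAL PROOFS

### A.1 Proof of Theorem 3.2

**Step 1: Center.** Under $H_0(\mathcal S)$ and overlap, the laws $\omega_kP^{\mathsf e_k}$ and $P$ have the same covariate marginal and the same conditional law of $Y$. They are therefore equal, and $f_1=f_2=f_*$. By (C1) and (C3), $\mathbb V_P(\widehat f_k)=\mathbb V_P(f_*)+o_p(n^{-1/2})$. Hence (C2) gives

$$\sqrt n\,\widehat\psi=U_n+o_p(1),\qquad U_n:=\frac1{\sqrt n}\Big\{\sum_{Z\in\mathcal D_1}\phi_1(Z)-\sum_{Z\in\mathcal D_2}\phi_2(Z)\Big\}.\tag{3}$$

**Step 2: Factor.** Put $c_k(s)=Pe^{is\phi_k}$. Given the fitting data, the functions $\phi_1,\phi_2$ are fixed and the evaluation observations are i.i.d. with law $P$. Integrating over these observations first gives (1):

$$\mathbb E\,e^{itU_n}=\mathbb E\left[c_1(t/\sqrt n)^{n/2}\,c_2(-t/\sqrt n)^{n/2}\right].$$

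**Step 3: Take the limit.** Let $R(x)=e^{ix}-1-ix$. Since $|R'(x)|=|e^{ix}-1|\le|x|$, we have

$$|R(x)-R(y)|\le|x-y|\,(|y|+|x-y|).$$

Because $P\phi_k=0$, we also have $c_k(s)-1=PR(s\phi_k)$. The Cauchy–Schwarz inequality now yields

$$|c_k(s)-1-PR(s\phi)|\le s^2d_k(\sqrt\eta+d_k).\tag{4}$$

As $s\to0$, the function $R(s\phi)/s^2$ tends pointwise to $-\phi^2/2$ and has modulus at most $\phi^2$. By dominated convergence, $PR(s\phi)/s^2\to-\eta/2$. Since $d_k\xrightarrow{p}0$, it follows that for each fixed $t$,

$$c_k(\pm t/\sqrt n)=1-\frac{t^2\eta}{2n}+o_p(1/n).\tag{5}$$

Each of the two powers in (1) thus tends in probability to $e^{-t^2\eta/4}$. Their product has modulus at most one, so its expectation tends to $e^{-t^2\eta/2}$. Lévy's continuity theorem gives $U_n\xrightarrow{d}\mathcal N(0,\eta)$. By (C4), $\widehat\sigma^2\xrightarrow{p}\eta>0$, so (3) and Slutsky's lemma give $T(\mathcal S)\xrightarrow{d}\mathcal N(0,1)$. The limit law is continuous, so the rejection probability tends to $\alpha$. This proves (a).

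**Step 4: Intersect.** If $\mathcal S^*$ is not rejected, then $\widehat{\mathcal S}^*\subseteq\mathcal S^*$. Thus (a), applied to $\mathcal S^*$, proves (b).

If moreover every candidate $\mathcal S\not\supseteq\mathcal S^*$ is rejected, then $\widehat{\mathcal S}^*=\mathcal S^*$. In (c), the threshold $q_n=z^2_{1-\alpha_n/2}$ for $T^2$ satisfies $q_n\to\infty$ and $q_n/n\to0$. By (a) and (C5),

$$T(\mathcal S^*)^2=O_p(1),\qquad \frac{T(\mathcal S)^2}{n}\xrightarrow{p}\frac{\psi(\mathcal S)^2}{\sigma(\mathcal S)^2}>0\quad\text{for candidates }\mathcal S\not\supseteq\mathcal S^*.$$

Each of the finitely many required decisions is therefore made with probability tending to one. Finally, Markov's inequality for a squared standard normal gives $q_n\le1/\alpha_n$, which is $o(n)$ when $\alpha_n=1/\log n$. This proves (c). $\square$

### A.2 Proof of Proposition 3.3

Let $U_{n,j}$ and $\eta_j$ be the quantities $U_n$ and $\eta$ for comparison $j$. Given all fitting data, the $2K$ evaluation halves are independent. Hence $\mathbb E\exp(i\sum_jt_jU_{n,j})$ is the expectation of a product of $2K$ powers of the kind in (1). This product has modulus at most one and, by (5), tends in probability to $\exp(-\sum_jt_j^2\eta_j/2)$. The continuity theorem, (3), and Slutsky's lemma give $(T_1,\dots,T_K)\xrightarrow{d}\mathcal N(0,I_K)$, and so $Q_{\mathcal S}\xrightarrow{d}\chi^2_K$.

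Under (C4) or (C6), the variance estimates are all positive with probability tending to one. Step 4 then applies with $Q_{\mathcal S}$ in place of $T(\mathcal S)^2$ and $q_n=\chi^2_{K,1-\alpha_n}$. Indeed, (C6) gives $Q_{\mathcal S}/n\xrightarrow{p}\sum_j\psi_j(\mathcal S)^2/\sigma_j(\mathcal S)^2>0$ for candidates $\mathcal S\not\supseteq\mathcal S^*$, and Markov's inequality gives $q_n\le K/\alpha_n$. $\square$

### A.3 Unequal Halves and the Sufficient Condition for (C4)

**Unequal halves.** Suppose $|\mathcal D_k|=m_k$ with $m_k/n\to\rho_k\in(0,1)$. The factors in (1) become $c_k(\pm t\sqrt n/(2m_k))^{m_k}$. By Step 3, they tend in probability to $\exp\{-t^2\eta/(8\rho_k)\}$. The limiting variance is therefore $\eta(\rho_1^{-1}+\rho_2^{-1})/4$, and the theorem holds with $\widehat\sigma^2=(n/4)(\widehat\eta_1/m_1+\widehat\eta_2/m_2)$.

**Mean scores.** Suppose $0<\eta<\infty$ and

$$\|v(\widehat f_k(\boldsymbol X_{\mathcal S}),Y)-v(f_*(\boldsymbol X_{\mathcal S}),Y)\|_{L_2(P)}\xrightarrow{p}0.$$

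We verify (C4). Centering does not increase the $L_2$ norm, so $d_k\xrightarrow{p}0$. Let $(h_n,h)$ be either $(\phi_k,\phi)$ or $(\phi_k^2,\phi^2)$. In both cases, Cauchy–Schwarz gives $P|h_n-h|\xrightarrow{p}0$. With $m=|\mathcal D_k|$, the bound $|e^{ix}-e^{iy}|\le|x-y|$ and dominated convergence give

$$m(Pe^{ith_n/m}-1)=m(Pe^{ith/m}-1)+o_p(1)\xrightarrow{p}it\,Ph.$$

As in Steps 2 and 3, $\mathbb E\exp(it\widehat P_kh_n)=\mathbb E[(Pe^{ith_n/m})^m]\to e^{itPh}$. The limit law is a point mass, so $\widehat P_kh_n\xrightarrow{p}Ph$. Consequently $\widehat\eta_k=\widehat P_k\phi_k^2-(\widehat P_k\phi_k)^2\xrightarrow{p}\eta$. $\square$
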